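# Sharp Correlation Thresholds for Approximate Blind Separation of Dependent Nonnegative Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Least-correlated component analysis separates nonnegative sources by making them as uncorrelated as possible, yet its guarantees rest on pure-source samples or scattering conditions rather than on correlation. This paper determines how small the correlation must be to suffice on its own. Consider $N$ arbitrary nonnegative unit-norm sources mixed by an unknown matrix of full column rank. If all their pairwise (uncentered) correlation coefficients are at most $cN^{-2/3}$ with $c<1$ fixed, a polynomial-time algorithm returns estimates whose mean correlation with the sources tends to one as $N\to\infty$. For $c>1$, no method can guarantee this. Suppose instead that the correlation matrix has determinant at least $\exp(-cN^{1/3})$ with $c<1$. Then the algorithm and the maximum-volume nonnegative unit-norm basis each recover a fraction $1-c^3-o(1)$ of the sources up to vanishing error, and two equally correlated explanations of the same data may share no more than this fraction. No zeros, amplitude bounds, or randomness are assumed. Finally, for correlations up to $N^{-1/2-\alpha}$ with $\alpha>0$ fixed, almost all sources are approximated by a list of polynomial size, and the exponent $1/2$ is also optimal.

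**Index Terms**—Nonnegative blind source separation, least-correlated component analysis, dependent sources, joint correlation function, source identifiability, phase transition.

## 1 INTRODUCTION

Nonnegative blind source separation ($n$BSS) asks for nonnegative signals of which only unknown linear mixtures are observed. For independent, well-grounded sources, nonnegativity and second-order statistics are enough [2]. In biomedical imaging and spectroscopy, however, the sources are usually dependent. Wang, Chi, Chan, and Wang [1] observed that nonnegative mixing raises a volume-based joint correlation function. They proposed nonnegative least-correlated component analysis ($n$LCA), which undoes the mixing by minimizing that function.

The identifiability proof in [1] assumes that each source has a pure-source sample, at which all other sources vanish. This assumption also underlies [3], [4], [5]. It was later weakened to the sufficiently scattered condition [6], [7], [8], under which Barbarino, Gillis, and Saha [9] proved robustness to noise at levels that decrease polynomially with $N$. These conditions concern the convex hull of the source points and require samples on or near the faces of the orthant. Orthogonal nonnegative factorization [10] treats the extreme case of disjoint supports. None of these results answers the question that the least-correlated principle itself raises: *how correlated can nonnegative sources be, if nothing else is known about them?*

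The closest techniques come from dictionary learning and community detection. Arora, Ge, and Moitra [11] and Agarwal, Anandkumar, and Netrapalli [12] look for pairs of samples that share exactly one active source, and examine their common neighbors. We borrow this idea. Their results allow more sources than observations, but assume an incoherent mixing matrix and random sparse coefficients bounded away from zero. The sparsity limit $N^{(\ell-1)/(2\ell-1)}$ of [11], under bounded $\ell$-wise moments, reads $N^{1/3}$ at $\ell=2$. Neighborhood sampling is used in [13] for communities with a gap condition and few memberships per node. For binary block designs, a cubic threshold related to ours appears in the Erdős–Ko–Rado theorem for designs [14], [15].

In this paper, we answer the question for approximate recovery of arbitrary real-valued nonnegative sources. The critical pairwise correlation coefficient is $N^{-2/3}$, with leading constant one. Below it, almost all sources are approximately identifiable and can be found in polynomial time. Above it, they need not be identifiable. For the joint correlation function with unit-norm scaling, we find the exact fraction of sources on which equally correlated explanations must agree. Both results follow from one theorem: apart from a small exceptional set, a source is recovered when its diagonal entry in the cube of the correlation matrix is bounded below 2. To our knowledge, no earlier guarantee reaches this range using correlation alone.

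Section 2 formulates the problem. Section 3 gives the algorithm, the identifiability theorem, and the two thresholds. Section 4 treats noise and background. Section 5 proves sharpness and describes what remains possible above the threshold. Section 6 concludes.

## 2 PROBLEM FORMULATION

The following notation is used throughout.

| | |
|---|---|
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | Euclidean or Frobenius norm and inner product |
| $\Vert\cdot\Vert_{\rm op}$ | Operator norm |
| $Z^2(n,m)$, $Z(n,m)^2$ | An entry of the matrix square; the square of an entry |
| $\min$, $\max$, $(\cdot)_+$, $\le$ | Applied entrywise to vectors and matrices |
| $\mathbf 1$, $\chi[\cdot]$ | All-one vector; indicator of a condition |
| $C$, $O(\cdot)$ | Absolute constants, unless stated otherwise |

We observe $M$ mixtures of length $L$, arranged as
$$X=SA^T\in\mathbb R^{L\times M},\qquad S=(s_1,\dots,s_N),$$
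under two assumptions:

- (A1) Each $s_i$ is nonnegative and $\|s_i\|=1$.
- (A2) The unknown matrix $A\in\mathbb R^{M\times N}$ has full column rank.

The entries of $A$ may have either sign, and the sources need not be linearly independent.

Write the correlation matrix as $G=S^TS=I+E$. For $i\neq j$, the entry $E_{ij}=\langle s_i,s_j\rangle\ge0$ is the pairwise correlation coefficient of [1]. Define
$$D=-\log\det G,\qquad t_i=(G^3)_{ii}=1+3(E^2)_{ii}+(E^3)_{ii}.\tag{1}$$
The joint correlation function of [1] is the reciprocal volume of $\mathrm{conv}\{0,s_1,\dots,s_N\}$, which equals $N!\,e^{D/2}$. Minimizing $D$ is thus volume maximization, with the scale fixed by unit norms instead of the unit row sums of [1]. Square nonnegative mixing cannot decrease $D$. Indeed, a row $a\ge0$ that yields a unit-norm mixture has $\|a\|^2\le a^TGa=1$, so Hadamard's inequality gives $|\det A|\le1$.

We measure the accuracy of unit-norm estimates $y_1,\dots,y_N$ by
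$$\rho=\max_\pi\frac1N\sum_i\langle s_i,y_{\pi(i)}\rangle,$$
where $\pi$ ranges over permutations. Finally, let
$$P_i=s_is_i^T,\qquad Q=\sum_iP_i .$$
The $L\times L$ matrix $Q$ has the same nonzero eigenvalues as $G$.

**Definition 1.** A family of $N$ nonnegative unit vectors is *$\delta$-compatible* with a symmetric matrix $K$ if its matrices $E$ and $Q$ satisfy $\|E\|^2\le\delta N$ and $\|K-Q\|^2\le\delta N$.

In the absence of noise, we take $K$ to be the orthogonal projector onto the range of $X$. Every family of $N$ unit vectors spanning this range, including the sources, satisfies
$$\|K-Q\|^2=\operatorname{rank}K-2N+\|G\|^2\le\|E\|^2.\tag{2}$$

## 3 LEAST-CORRELATED COMPONENT ANALYSIS BY COMMON NEIGHBORHOODS

### 3.1 The $n$LCA-CN Algorithm

Suppose that samples $n$ and $n'$ have only source $i$ in common. Then $Q(n,n')=s_i(n)s_i(n')$, and the vector with entries
$$\sqrt{Q(n,m)\,Q(n',m)/Q(n,n')},\qquad m=1,\dots,L,$$
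dominates $s_i$. The pair acts like a contaminated pure-source sample. On average, the contamination has energy about $t_i-1$. If this is less than the unit energy of the source, an eigenvector computation removes it.

Only $K$ is available, and its errors could be amplified by this formula. The first two steps in Table 1 prevent that. Step 1 bounds the total weight of the triangles in the matrix, and Step 2 deletes entries that lie in too many triangles.

**TABLE 1. The $n$LCA-CN Algorithm**

| | |
|---|---|
| **Input.** | $K$, $N$, and $\delta,\kappa\in(0,1)$. Set $\tau=\delta^{1/16}$ and $\Lambda=\tau^{-3}$. |
| **Step 1.** | Let $J$ be the nearest matrix to $K$, in Frobenius norm, that is positive semidefinite, entrywise nonnegative, and has $\operatorname{tr}J^3\le5N$. |
| **Step 2.** | Set $H(n,m)=J(n,m)$ if $J^2(n,m)\le\Lambda J(n,m)$, and $H(n,m)=0$ otherwise. |
| **Step 3.** | For each ordered pair $e=(n,n')$ with $H(e)>0$, set $g_e(m)=\sqrt{H(n,m)H(n',m)/H(e)}$. *Accept* $e$ if $\Vert g_e\Vert^2\le2-\kappa/2$, and give it the *weight* $H(e)^2$. |
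| **Step 4.** | For each accepted $e$, let $v_e$ be a nonnegative unit leading eigenvector of $T_e=\min(H,g_eg_e^T)$. |
| **Step 5.** | The *radius* of $e$ is the least $r\in[0,\infty]$ such that the accepted $e'$ with $\Vert v_{e'}-v_e\Vert\le r$ have total weight at least $\kappa/10$. Scan the accepted pairs by increasing radius. Keep $v_e$ if its distance from every vector already kept exceeds $1/4$. |
| **Output.** | The first $N$ vectors kept, completed if necessary by arbitrary nonnegative unit vectors. |

Step 1 is a convex program whose feasible set has nonempty interior. The analysis needs only a feasible $J$ with $\|J-K\|=O(\sqrt{\delta N})$, and Rayleigh quotients within $\tau$ of the maximum in Step 4. Standard methods [17] therefore give a number of arithmetic operations polynomial in $L$, $M$, $N$, and $\log(1/\delta)$.

### 3.2 Source Identifiability

**Theorem 1 (Identifiability and recovery).** *Let $\delta,\kappa\in(0,1)$. Suppose that the sources satisfy (A1), are $\delta$-compatible with $K$, and have $\sum_it_i\le5N$. Let $y_1,\dots,y_N$ be either*

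*(a) the output of $n$LCA-CN, or*

*(b) any family that is $\delta$-compatible with $K$.*

*Then there is a permutation $\pi$ such that*
$$\sum_{i:\ t_i\le2-\kappa}\big(1-\langle s_i,y_{\pi(i)}\rangle\big)\le\frac{C\delta^{1/16}}{\kappa}\,N.\tag{3}$$

Each term on the left is at most one, so we may assume that $\tau/\kappa$ is below a small absolute constant.

Since $\operatorname{tr}Q^3=\sum_it_i$, the source matrix $Q$ is feasible in Step 1. Hence $\|J-K\|\le\sqrt{\delta N}$. Step 2 gives $\|J-H\|^2\le\operatorname{tr}J^3/\Lambda$. Consequently, for **every** $\delta$-compatible family,
$$\|J-Q\|=O(\tau^8\sqrt N),\quad\|H-Q\|^2=O(\tau^3N),\quad\|Q\|,\|H\|=O(\sqrt N).\tag{4}$$
The following definition and two lemmas apply to any such family.

Write $J-I=\Theta_+-\Theta_-$, where $\Theta_\pm$ are the positive and negative spectral parts. For an index $i$ and a pair $e=(n,n')$ with $P_i(e)>0$, put $s=s_i$ and
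$$a_n=\frac{H(\cdot,n)}{s(n)},\qquad\tilde g(m)=\sqrt{a_n(m)a_{n'}(m)},\qquad b=\frac{Q^2(e)}{P_i(e)}.$$
Call $e$ *$i$-clean* if the following hold:

- (C1) $|H(e)-Q(e)|\le\tau Q(e)$ and $Q(e)\le(1+\tau)P_i(e)$.
- (C2) $\|(P_i-H)_+\|\le\tau$ and $\|(s-\tilde g)_+\|\le\tau$.
- (C3) $\langle s,(\tilde g-s)_+\rangle\le\tau^2$.
- (C4) $s^T\Theta_-s\le\tau^4$ and $s^T\Theta_+s\le\tau^7$.
- (C5) $\|\tilde g\|^2\le b+\tau$.

By (C1), a pair is $i$-clean for at most one $i$, and then
$$(1-\tau)P_i(e)\le H(e)\le(1+\tau)^2P_i(e),\qquad g_e=\sqrt{P_i(e)/H(e)}\;\tilde g.\tag{5}$$

For the analysis only, draw $i$ uniformly, and then draw $n,n'$ independently with probabilities $s_i(\cdot)^2$. Thus $(i,e)$ has probability $P_i(e)^2/N$.

**Lemma 1.** *The pair $e$ is $i$-clean with probability $1-O(\tau)$. Moreover, the set $\mathcal U$ of pairs that are clean for no index satisfies $\sum_{e\in\mathcal U}H(e)^2=O(\tau N)$.*

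**Lemma 2.** *If $e$ is accepted and $i$-clean, then $\|v_e-s_i\|\le\xi$, where $\xi=C\sqrt{\tau/\kappa}$.*

The proofs are given in Appendices A and B. We may assume $\xi\le1/24$.

**Proof of Theorem 1.** Call $i$ *regular* if $t_i\le2-\kappa$ and, conditionally on $i$, the pair $e$ fails to be $i$-clean with probability at most $\kappa/8$. By Lemma 1, all but $O(\tau N/\kappa)$ of the indices in (3) are regular.

Fix a regular $i$. Since $Q\ge P_i\ge0$, we have $Q^2\ge P_i^2=P_i$, so $b\ge1$. Also,
$$\mathbb E[\,b\mid i\,]=s_i^TQ^2s_i=t_i\le2-\kappa .$$
Markov's inequality applied to $b-1$ shows that $b\le2-3\kappa/4$ with conditional probability at least $\kappa/4$. If $e$ is also $i$-clean, then (C5) and (5) give
$$\|g_e\|^2\le\frac{b+\tau}{1-\tau}\le2-\kappa/2,$$
so $e$ is accepted. The set $\mathcal E_i$ of accepted $i$-clean pairs therefore has conditional probability at least $\kappa/8$. By (5), its weight is at least $(1-\tau)^2\kappa/8\ge\kappa/10$.

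Furthermore, (1) gives $3E_{il}^2\le t_i-1<1$. Hence
$$\|s_i-s_l\|>0.9\qquad\text{for every }l\ne i.\tag{6}$$

*Part (a).* Call a kept vector *early* if its pair has radius at most $2\xi$. The balls of radius $2\xi$ about the early vectors are disjoint. Call an early vector *genuine* if its ball contains $v_e$ for some accepted pair $e\notin\mathcal U$.

By Lemma 2, a genuine vector lies within $3\xi$ of a source. Distinct genuine vectors correspond to distinct sources, because $6\xi\le1/4$. Every other early vector accounts for weight at least $\kappa/10$ in $\mathcal U$, so there are $O(\tau N/\kappa)$ of these. Thus there are at most $N+O(\tau N/\kappa)$ early vectors. They are scanned first, so all but $O(\tau N/\kappa)$ of them are genuine and are output.

For regular $i$, every pair in $\mathcal E_i$ has radius at most $2\xi$. Hence some early vector lies within $1/4+\xi$ of $s_i$. By (6), distinct regular indices have distinct such vectors, and such a vector, if genuine, lies within $3\xi$ of $s_i$ itself. All but $O(\tau N/\kappa)$ of the terms in (3) can therefore be matched with error $O(\xi^2)$. This proves (a).

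*Part (b).* Apply Lemma 1 to the family $y_1,\dots,y_N$, and let $\mathcal U'$ be its exceptional set. The sets $\mathcal E_i$ are disjoint and have weight at least $\kappa/10$ each. So for all but $O(\tau N/\kappa)$ regular $i$, some $e\in\mathcal E_i$ lies outside $\mathcal U'$. That pair is accepted and is clean for some $y_j$. Lemma 2, applied to both families, gives $\|s_i-y_j\|\le2\xi$. By (6), distinct $i$ give distinct $j$, which proves (b). □

### 3.3 Thresholds for Pairwise and Joint Correlation

In this subsection, (A1) and (A2) hold and $K$ is the projector onto the range of $X$. A *nonnegative explanation* is a family of $N$ nonnegative unit vectors spanning that range.

**Corollary 1 (Pairwise correlation).** *Suppose that the entries of $E$ are at most $\varrho\in(0,1)$, its row sums are at most $\mu$, and $\varrho\mu^2\le c^3<1$. Then $n$LCA-CN, with $\delta=\sqrt\varrho$ and $\kappa=(1-c^3)/2$, achieves*
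$$\rho\ge1-\frac{C\varrho^{1/32}}{1-c^3}.$$
*So does every nonnegative explanation that minimizes the sum of its squared correlation coefficients. In particular, $\rho\to1$ if $\varrho=cN^{-2/3}$ with $c<1$ fixed.*

**Proof.** We have $(E^2)_{ii}\le\varrho\mu\le\sqrt\varrho$ and $(E^3)_{ii}\le\varrho\mu^2\le c^3$. By (2), the sources and every minimizer are $\delta$-compatible with $K$. The claim is trivial unless $3\sqrt\varrho\le\kappa$, and in that case $t_i\le2-\kappa$ for all $i$. Apply Theorem 1. For the last assertion, take $\mu=\varrho N$. □

The condition $\varrho\mu^2<1$ does not involve $N$. If each source overlaps at most $d$ others, correlations up to $cd^{-2/3}$ are allowed, however many sources there are.

The hypothesis also permits data with no nearly pure sample. Take the $p^2$ points of the affine plane of prime order $p$ as samples. As sources, take the normalized indicators of all lines in $k=\lfloor\sqrt p/2\rfloor$ directions. Then $N=kp$, $\varrho=1/p$, and $\mu=k-1$, so $\varrho\mu^2<1/4$. Every sample contains $k=\Theta(N^{1/3})$ sources at equal intensity. A small generic positive perturbation makes the sources linearly independent and removes all their zeros, while the hypothesis continues to hold.

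**Corollary 2 (Joint correlation).** *Fix $0<c<1$ and suppose that $D\le cN^{1/3}$. As $N\to\infty$, at least $(1-c^3-o(1))N$ sources have correlation $1-o(1)$ with distinct outputs of $n$LCA-CN, run with $\delta=N^{-1/3}$ and $\kappa=N^{-1/96}$. The same holds for every nonnegative explanation whose value of $D$ is at most $cN^{1/3}$, and in particular for every one of maximum volume.*

**Proof.** For an eigenvalue $\lambda$ of $G$, put $\psi=\lambda-1-\log\lambda$. These numbers sum to $D$, because $\operatorname{tr}G=N$. We claim that $|\lambda-1|\le\psi+\sqrt{2\psi}$.

For $\lambda\le1$, this follows from $\psi\ge(\lambda-1)^2/2$. For $\lambda>1$, write $\lambda=1+u+u^2/2$ with $u>0$. Then $\log\lambda\le u$, so $\psi\ge u^2/2$, and the claim follows. Therefore
$$\|E\|\le D+\sqrt{2D}\le(c+o(1))N^{1/3}.$$
By (2), every explanation in the statement is $\delta$-compatible with $K$ for large $N$. Moreover,
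$$\sum_i(t_i-1)\le3\|E\|^2+\|E\|^3\le(c^3+o(1))N.$$
Since $t_i\ge1$, at most $(c^3+o(1))N$ indices have $t_i>2-\kappa$. The right side of (3) is $o(N)$, which completes the proof. □

## 4 RANK REDUCTION, NOISE, AND BACKGROUND

Now let
$$X=SA^T+B+\Psi,$$
where $\Psi$ is arbitrary noise and $B$ is an arbitrary background of rank at most $r$. Take $K$ to be the projector onto the left singular vectors of $X$ belonging to its $N+r$ largest nonzero singular values, or to all of them if there are fewer.

**Proposition 1.** *Under (A1) and (A2), with $\sigma$ the smallest singular value of $A$,*
$$\|K-Q\|^2\le(\|E\|+\sqrt r)^2+2r+8\|\Psi\|^2/\sigma^2 .$$

**Proof.** By the Eckart–Young theorem, $\|(I-K)X\|\le\|\Psi\|$. Let the columns of $Z$ be an orthonormal basis of the kernel of $BA(A^TA)^{-1}$, which has codimension at most $r$ in $\mathbb R^N$. Put $W=A(A^TA)^{-1}Z$. Then $SZ=(X-\Psi)W$ and $\|W\|_{\rm op}\le1/\sigma$, so
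$$\|(I-K)SZ\|\le2\|\Psi\|/\sigma .$$
Also, $\|S(I-ZZ^T)\|^2=\langle G,I-ZZ^T\rangle\le r+\sqrt r\,\|E\|$. Substitute these bounds into
$$\|K-Q\|^2=\operatorname{rank}K-N+\|E\|^2+2\|(I-K)S\|^2$$
to obtain the result. □

With $\delta$ enlarged accordingly and $\kappa$ adjusted, the asymptotic guarantees for $n$LCA-CN persist whenever $r=o(N)$ and $\|\Psi\|^2=o(N\sigma^2)$. The amplitude of the background and the conditioning of the sources play no role.

## 5 LIMITS OF SEPARATION

### 5.1 Sharpness of the Thresholds

The obstruction is the duality between points and planes in projective three-space. The linear relation used below is classical in the study of Cameron–Liebler line classes [16].

**Theorem 2.** *Fix $0<c\le1$. For all large $N$, there are two families $S$ and $Y$, each consisting of $N$ linearly independent nonnegative unit vectors, with the following properties:*

1. *$SA^T=YA'^T$ for invertible nonnegative matrices $A$ and $A'$ with unit row sums.*
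2. *The families have the same correlation matrix, and $D\le cN^{1/3}$. For $c=1$, the largest correlation coefficient is $(1+o(1))N^{-2/3}$.*
3. *In each family, $(c^3-o(1))N$ members have correlation $O_c(N^{-1/3})$ with every member of the other.*

**Proof.** Let $q$ be the largest prime at most $cN^{1/3}-1$. By the prime number theorem, $q=(c-o(1))N^{1/3}$. The projective three-space over $\mathbb F_q$ has $N_0=(q+1)(q^2+1)\le N$ points and equally many planes. Each point lies on $\Delta=q^2+q+1$ lines, and each plane contains $\Delta$ lines. Take the lines $\ell$ as samples. For points $p$ and planes $f$, define
$$s_p(\ell)=\chi[p\in\ell]/\sqrt\Delta,\qquad y_f(\ell)=\chi[\ell\subset f]/\sqrt\Delta .$$

Two distinct points share exactly one line, as do two distinct planes. In both families, therefore, all correlation coefficients equal $1/\Delta$. The correlation matrix has the eigenvalue $1+q$ once, and the eigenvalue $1-1/\Delta$ with multiplicity $N_0-1=q\Delta$. Thus it is nonsingular, and
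$$D\le\frac{q\Delta}{\Delta-1}-\log(1+q)\le q .$$
Across the two families, $\langle s_p,y_f\rangle\le(q+1)/\Delta\le1/q$.

A line $\ell$ lies in $q+1$ planes. All of them contain $p$ if $p\in\ell$, and exactly one does otherwise. Consequently,
$$s_p=\sum_f\Gamma_{pf}\,y_f,\qquad\Gamma_{pf}=\frac1q\Big(\chi[p\in f]-\frac1{q+1}\Big).$$
The matrix $\Gamma$ is invertible, and its row and column sums equal one. Put $\beta=1/(q+2)$ and
$$A=(1-\beta)\frac{\mathbf 1\mathbf 1^T}{N_0}+\beta I,\qquad A'=A\Gamma=(1-\beta)\frac{\mathbf 1\mathbf 1^T}{N_0}+\beta\Gamma .$$
Since $N_0\le q(q+1)^2$, the matrix $A'$ is nonnegative.

Finally, append the same $N-N_0$ sources to both families, each supported on its own new sample, and extend $A$ and $A'$ by an identity block. This leaves $D$ unchanged, and $N_0=(c^3-o(1))N$. □

For $c=1$, no estimator achieves $\rho>1/\sqrt2+o(1)$ on both explanations. This is because the correlations of a unit vector with two nearly orthogonal unit vectors sum to at most $\sqrt2+o(1)$. The constant in Corollary 1 is therefore optimal, regardless of computation time.

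For $c<1$, Theorem 2 shows that the fraction $1-c^3$ in the statement of Corollary 2 about explanations is exact. It also shows that an estimator with $N$ outputs cannot be guaranteed to recover more than a fraction $1-c^3/2+o(1)$ of the sources. We do not determine the best guarantee for estimators between these two fractions.

### 5.2 List Recovery Above the Threshold

Once uniqueness fails, the data still restrict the sources, up to a second threshold.

**Theorem 3.** *(a) Fix $0<\alpha\le1/2$. Suppose that (A1) holds, all correlation coefficients are at most $N^{-1/2-\alpha}$, and the sources are $\delta$-compatible with $K$ for some $\delta\le1$. From $K$, one can compute in time $L^{O(1/\alpha)}$ a list $\mathcal L$ such that*
$$\frac1N\sum_i\min_{y\in\mathcal L}\|y-s_i\|^2\le C_\alpha\big(\delta^{1/4}+N^{-\alpha/5}\big).$$
*For noiseless mixtures satisfying (A2), one may take $\delta=N^{-2\alpha}$.*

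*(b) For infinitely many $N$, there is a noiseless $N\times N$ data matrix with the following property. For every list of polynomially many unit vectors, some nonnegative explanation with correlation coefficients below $N^{-1/2}$ has only $o(N)$ members whose correlation with a vector in the list is at least $1/2$.*

The proof is given in Appendix C.

## 6 CONCLUSIONS

Low correlation and nonnegativity suffice for approximate blind separation, with no further assumption on the sources. In the worst case, almost all sources are identifiable and efficiently recoverable below correlation $N^{-2/3}$. They can be listed in polynomial time up to $N^{-1/2-\alpha}$, and they cannot be listed at $N^{-1/2}$. With unit-norm scaling, the joint correlation function becomes critical at $D=N^{1/3}$.

These guarantees concern most sources rather than every source. The error exponents are small and have not been optimized, and no numerical performance is claimed. The results do not cover the unit-row-sum iteration of [1], or strongly correlated sources, for which Theorem 2 shows that additional structure is necessary. Optimal error rates and a fast implementation remain open.

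## APPENDIX A

## PROOF OF LEMMA 1

We use (4), Markov's inequality, and the identity
$$\sum_i\langle P_i,Q-P_i\rangle=\|E\|^2\le\tau^{16}N.\tag{7}$$

*Condition (C1).* Since $\sum_iP_i(e)^2\le Q(e)^2$, the first inequality fails with probability at most $\|H-Q\|^2/(\tau^2N)=O(\tau)$. By (7), $\mathbb E[Q(e)/P_i(e)-1]\le\tau^{16}$, which handles the second.

*Condition (C2).* As $H$ and the $P_i$ are nonnegative, $\sum_i(P_i-H)_+\le(Q-H)_+$. Hence
$$\mathbb E\|(s-a_n)_+\|^2\le\mathbb E\|(P_i-H)_+\|^2\le\|Q-H\|^2/N.\tag{8}$$
The right side is $O(\tau^3)$. Since $\tilde g\ge\min(a_n,a_{n'})$, condition (C2) fails with probability $O(\tau)$.

*Condition (C3).* We have $(\tilde g-s)_+\le(a_n-s)_++(a_{n'}-s)_+$. Using $H\le J$ and (7),
$$\mathbb E\langle s,(a_n-s)_+\rangle=\frac1N\sum_i\langle P_i,(H-P_i)_+\rangle\le\frac{\|Q\|\,\|J-Q\|+\|E\|^2}{N}=O(\tau^8).$$
So (C3) fails with probability $O(\tau^6)$.

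*Condition (C4).* Taking the positive spectral part is the projection onto a convex cone, and is therefore nonexpansive in Frobenius norm. The positive spectral part of $Q-I$ has norm at most $\|E\|$. Thus $\|\Theta_+\|\le\|E\|+\|J-Q\|$, and
$$\mathbb E\,s^T\Theta_+s=\langle Q,\Theta_+\rangle/N=O(\tau^8).$$
Since $\langle Q,J\rangle\ge\|Q\|^2-\|Q\|\,\|J-Q\|\ge N-O(\tau^8N)$, we also have
$$\mathbb E\,s^T\Theta_-s=\mathbb E\,s^T\Theta_+s+1-\langle Q,J\rangle/N=O(\tau^8).$$
So (C4) fails with probability $O(\tau)$.

*Condition (C5).* Put $F=(H-Q)_+$. Then $F\le H$ and $\|F\|\le\|J-Q\|$. Writing $H=\min(H,Q)+F$ gives $H^2\le Q^2+FH+HF$ entrywise. Therefore
$$\|\tilde g\|^2=\frac{H^2(e)}{P_i(e)}\le b+\frac{(FH+HF)(e)}{P_i(e)}.$$
Under (C1), we have $Q(e)\le2H(e)$. The expectation of the last term on that event is thus at most
$$\frac2N\langle H,FH+HF\rangle=\frac4N\langle F,H^2\rangle\le\frac{4\Lambda}N\langle F,H\rangle=O(\tau^5).$$
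Here we used Step 2: on the support of $H$, which contains that of $F$, we have $H^2\le J^2\le\Lambda H$. So the probability that (C1) holds and (C5) fails is $O(\tau^4)$.

This proves the first assertion. Together with (7), it gives
$$\sum_{e\in\mathcal U}Q(e)^2\le\sum_i\sum_{e\in\mathcal U}P_i(e)^2+\|E\|^2=O(\tau N).$$
The second assertion now follows from (4). □

## APPENDIX B

## PROOF OF LEMMA 2

Write $g=g_e$, $s=s_i$, $P=P_i$, and $w=(\tilde g-s)_+$. By (5) and acceptance, $\|\tilde g\|=O(1)$ and $\|g-\tilde g\|=O(\tau)$. Then (C2) gives $\|g-(s+w)\|=O(\tau)$. As $s$ and $w$ are nonnegative,
$$\|w\|^2\le\|s+w\|^2-1\le1-\kappa/2+O(\tau).\tag{9}$$

We first show that $H$ barely connects the source $s$ to the contamination $w$. If $g(m)>0$, then $H(n,m)$ and $H(n',m)$ are positive. The Cauchy–Schwarz inequality, $H\le J$, and Step 2 give
$$(Jg)(m)\le\sqrt{J^2(n,m)\,J^2(n',m)/H(e)}\le\Lambda g(m).$$
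Hence $g^TJg\le\Lambda\|g\|^2$. Since $0\le w\le\tilde g$ and $J\ge0$ entrywise, it follows that $w^TJw=O(\tau^{-3})$.

Because $J$ is positive semidefinite, so are $J-\Theta_+$ and $\Theta_--\Theta_-^2$. Conditions (C3) and (C4) now yield
$$\begin{aligned}w^THs\le w^TJs&=\langle w,s\rangle+w^T\Theta_+s-w^T\Theta_-s\\&\le\tau^2+\sqrt{w^TJw}\,\sqrt{s^T\Theta_+s}+\|w\|\sqrt{s^T\Theta_-s}=O(\tau^2).\end{aligned}\tag{10}$$

Next, in $T_e=\min(H,gg^T)$, replace $H$ by $\max(H,P)$ and $g$ by $s+w$. By (C2), this changes $T_e$ by $O(\tau)$ in Frobenius norm. The resulting matrix is
$$P+\min\big((H-P)_+,\ sw^T+ws^T+ww^T\big)=P+R+Z,$$
where
$$R=\min\big((H-P)_+,ww^T\big),\qquad0\le Z\le\min(H,sw^T)+\min(H,ws^T).$$
By (10), $\|\min(H,sw^T)\|^2\le s^THw=O(\tau^2)$. Thus $\|T_e-P-R\|=O(\tau)$.

Since $0\le R\le ww^T$, we have $\|R\|_{\rm op}\le\|w\|^2$ and $\|Rs\|\le\|w\|\langle w,s\rangle=O(\tau^2)$. By (9), every unit vector $v$ satisfies
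$$v^TT_ev\le1-\frac\kappa2\big(1-\langle v,s\rangle^2\big)+O(\tau),$$
whereas $s^TT_es\ge1-O(\tau)$. It follows that $1-\langle v_e,s\rangle^2=O(\tau/\kappa)$. Both vectors are nonnegative, so $\|v_e-s\|^2=O(\tau/\kappa)$. □

## APPENDIX C

## PROOF OF THEOREM 3

*Part (a).* Constants in this part may depend on $\alpha$. Set
$$\varrho=N^{-1/2-\alpha},\quad k=1+\varrho N,\quad\varphi=N^{-2\alpha/5},\quad\gamma=\varphi/\sqrt k,\quad\nu=\lceil5/(2\alpha)\rceil+2.$$
Then $\varrho k\le2\varphi^5$ and $\varphi^{\nu-1}\le\varphi/N$. Put $\theta=\varphi+\sqrt\delta$. The list will contain the zero vector, so we may assume that $\theta$ is small.

Here let $H=K_+$, taken entrywise, and let $d(m)=\|H(\cdot,m)\|$. Then $\|H-Q\|^2\le\delta N$ and $\|d\|^2=\|H\|^2\le(1+O(\sqrt\delta))N$.

For each tuple $(n_1,\dots,n_\nu)$ with $H(n_j,n_l)>0$ for all $j\ne l$, define, with subscripts modulo $\nu$,
$$\beta_j=\sqrt{\frac{H(n_j,n_{j+1})\,H(n_j,n_{j+2})}{H(n_{j+1},n_{j+2})}},\qquad\hat z=\min_j\frac{H(\cdot,n_j)}{\beta_j}.$$
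Put the vector $y=\hat z\,\chi[\hat z\ge\gamma d]$ in the list.

For the analysis, draw $i$ uniformly and draw $n_1,\dots,n_\nu$ independently from $s(\cdot)^2$, where $s=s_i$. Let
$$z=\min_j\frac{H(\cdot,n_j)}{s(n_j)},\qquad z'=z\,\chi[z\ge\gamma d/2].$$
We show that $\mathbb E\|z'-s\|^2=O(\theta)$.

*Lower bound on $\langle s,z'\rangle$.* Since $\|\sum_is_i\|^2\le kN$,
$$\mathbb E\langle s,\min(s,2\gamma d)\rangle\le2\gamma\sqrt{kN}\,\|d\|/N=O(\varphi).\tag{11}$$
Also, $(s-z')_+\le(s-z)_++\min(s,\gamma d)$. Inequality (8) holds for the present $H$ as well. Together with (11), it gives $\mathbb E\langle s,z'\rangle\ge1-O(\theta)$.

*Upper bound on $\|z'\|$.* Fix $m$ with $d(m)>0$, and let $h=H(m,\cdot)/d(m)$, a nonnegative unit vector. For each $i$, let $V_i=h(n)/s_i(n)$, with $n$ drawn from $s_i(\cdot)^2$. Then $\mathbb EV_i^2\le1$. Conditionally on $i$, the ratio $z(m)/d(m)$ is the minimum of $\nu$ independent copies of $V_i$.

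Let $\zeta_i$ be the largest number with $\Pr(V_i\ge\zeta_i)\ge\varphi$. The event that the minimum exceeds $\zeta_i$ contributes at most $\varphi^{\nu-1}\le\varphi/N$ to its second moment. The complementary event contributes to $z'(m)$ only if $i$ belongs to $\mathcal T=\{i:\zeta_i\ge\gamma/2\}$. Hence
$$\sum_i\mathbb E[z'(m)^2\mid i]\le d(m)^2\Big(\varphi+\sum_{i\in\mathcal T}\|f_i\|^2\Big),\qquad f_i=\min(h,\zeta_is_i).$$

We have $\|f_i\|^2\ge\varphi\zeta_i^2$, and $\langle f_i,f_l\rangle\le\varrho\zeta_i\zeta_l$ for $i\neq l$. For every $\mathcal S\subseteq\mathcal T$, the inequality $\max_{i\in\mathcal S}f_i\le h$ therefore gives
$$1\ge\sum_{i\in\mathcal S}\|f_i\|^2-\sum_{i\ne l\in\mathcal S}\langle f_i,f_l\rangle\ge\Big(1-\frac{\varrho|\mathcal S|}\varphi\Big)\sum_{i\in\mathcal S}\|f_i\|^2.\tag{12}$$
Let $u=\lceil16/(\varphi\gamma^2)\rceil$, so that $\varrho u/\varphi=O(\varphi)$. A subset of size $u$ would make the right side of (12) at least $4(1-O(\varphi))>1$. So $|\mathcal T|<u$, and (12) with $\mathcal S=\mathcal T$ gives $\sum_{i\in\mathcal T}\|f_i\|^2\le1+O(\varphi)$.

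Summing over $m$ yields $\mathbb E\|z'\|^2\le1+O(\theta)$. With the lower bound, this proves $\mathbb E\|z'-s\|^2=O(\theta)$.

*Estimated amplitudes.* For $e=(n_j,n_l)$ with $j\ne l$,
$$\mathbb E\,\big|H(e)/P_i(e)-1\big|\le\big(\|Q\|\,\|H-Q\|+\|E\|^2\big)/N=O(\sqrt\delta).$$
With probability $1-O(\sqrt\theta)$, all these ratios are within $\sqrt\theta$ of one. On that event, the tuple is used and $\hat z=(1+O(\sqrt\theta))z$ entrywise. Treating the retained and the discarded coordinates separately gives
$$|y-s|\le|z'-s|+O(\sqrt\theta)\,z'+\min(s,2\gamma d).$$
By (11), this event contributes $O(\theta)$ to the mean squared error. Otherwise we use the zero vector, which contributes $O(\sqrt\theta)$. The noiseless case follows from (2) and $\|E\|^2\le\varrho^2N^2$.

*Part (b).* Let $q$ be prime and $N=L=q^2+q+1$. As sources, take the normalized indicators of the lines of the projective plane of order $q$, with the points permuted uniformly at random. Their correlation coefficients equal $1/(q+1)<N^{-1/2}$, and they span $\mathbb R^N$.

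Every such family explains $X=(1-\beta)\mathbf 1\mathbf 1^T/N+\beta I$. Since $S\mathbf 1=\sqrt{q+1}\,\mathbf 1$, the mixing matrix $(S^{-1}X)^T$ is even positive when $\beta>0$ is small.

Each source is supported on a uniformly random set of $q+1$ samples. A fixed unit vector has at most $16(q+1)$ entries exceeding $1/(4\sqrt{q+1})$. Its other entries contribute at most $1/4$ to its correlation with a source. By the Cauchy–Schwarz inequality, correlation at least $1/2$ therefore requires the support to contain at least $(q+1)/16$ of the large entries. For large $q$, this has probability at most
$$2^{q+1}(16/q)^{(q+1)/16}=e^{-\Omega(\sqrt N\log N)}.$$
A union bound over the list, followed by averaging over the permutation, proves the claim. □
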